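# Easy and Hard Concave Knapsack/Partition Problems with Several Types of Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Objects of $d$ types, with multiplicities written in binary, are to be divided into groups. The composition of each group must satisfy $m$ linear inequalities, and its cost is a sum of $r$ concave functions of linear forms. We assign to each concave function of one variable a number called its depth. The problem is solvable in polynomially many steps when $d$, $m$, $r$ and the depths are bounded. For fixed $d$ and $m$ this covers every concave quadratic cost. It also covers bin packing with a fixed number of item sizes when the cost of a bin is a concave polynomial of fixed degree in its load.

In the other direction, bin packing with eleven item sizes is NP-hard for every concave cost of waste whose depth has efficiently computable witnesses of all lengths, and also for one indefinite quadratic cost. If a piecewise linear concave cost is part of the input, two item sizes suffice for NP-hardness.

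---

Suppose that we have $b_i$ objects of type $i$, for $i=1,\dots,d$, and must divide them into groups. The composition of a group must be an integer point of a polytope $\Pi\subset\mathbb R^d$, given by $m$ inequalities with integer coefficients. We call such a point a *pattern*. Writing $x_a$ for the number of groups with pattern $a$, we obtain the following problem.

$$
\begin{aligned}
\text{Minimize}\quad&\sum_a C(a)\,x_a\\
\text{subject to}\quad&\sum_a a\,x_a=b,\qquad M_1\le\sum_a x_a\le M_2,\\
&x_a\ge0\text{ integer for }a\in\Pi\cap\mathbb Z^d .
\end{aligned}
\tag{P}
$$

We study costs of the form

$$C(a)=c_1(f_1(a))+\dots+c_r(f_r(a)),\tag{1}$$

where $f_k$ is affine with integer coefficients and $c_k$ is concave on an interval containing $f_k(\Pi)$. Let $L$ be the binary length of the data. A *step* is a bit operation or a comparison of the costs of two solutions. If the costs are rational and computable in polynomial time, then polynomially many steps means polynomial time.

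The main example is bin packing with $M$ bins of capacity $u$ and positive integer item sizes $w_1,\dots,w_d$. Here $\Pi=\{a\ge0:w\cdot a\le u\}$ and $m=d+1$. A concave function of the *load* $w\cdot a$ expresses economies of scale. A concave function of the *waste* $u-w\cdot a$ expresses a preference for a few long remnants over many short ones. Concave functions of the number of items in a bin have been studied from the standpoint of approximation [1, 6].

Orlin [18] treated one type of object with convex or concave costs. For several types, linear and convex costs are now well understood. Goemans and Rothvoss [7] solved bin packing in polynomial time for fixed $d$, and Koana and Kumabe [14] showed that it is fixed-parameter tractable. Jansen, Ohnesorge and Schumacher [11] extended this to convex polynomial costs. For concave costs, the closest result we know is that of Knop, Koutecký, Levin, Mnich and Onn [13, Theorem 1(2)]. Its running time has the number of groups in the exponent, and that number may itself be exponential in $L$.

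We show that the concave case is governed by the *depth* of the functions $c_k$, which counts the scales over which a function can imitate a pole. If the depths are at most $D$, then some optimal solution uses a number of distinct patterns bounded in terms of $m$, $r$ and $D$ (Theorem 1). Consequently P is solvable in polynomially many steps for fixed $d$, $m$, $r$ and $D$ (Theorem 2).

Without a bound on depth, bin packing with two item sizes is already NP-hard (Theorem 3). Moreover, the bound on the number of patterns fails for *every* concave waste cost of infinite depth, and the problem is NP-hard whenever witnesses of the depth can be computed efficiently (Theorem 4).

As a first example, fix $d\ge11$ and $\alpha<1$, and charge $((1+x)^\alpha-1)/\alpha$ for a bin with waste $x$. At $\alpha=0$ this is read as $\log(1+x)$. The number of steps needed is polynomial for $\alpha>0$ and at most quasi-polynomial for $\alpha=0$, while the problem is NP-hard for $\alpha<0$.

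As a second example, let $C$ be a rational quadratic polynomial, with $d$ and $m$ fixed. The problem is polynomial for convex $C$ by [11], and for concave $C$ by Theorem 2. It is NP-hard for $C(a)=a_1a_2$ with $d=11$ and $m=12$ (Theorem 5), even though a single cheapest pattern can be found in polynomial time [2].

The degrees of our polynomial bounds are very large, and unlike [7] and [11] we need $m$ to be fixed. We do not know whether the logarithmic cost admits a polynomial algorithm.

The algorithms of [7] and [11] use an observation of Eisenbrand and Shmonin [5]: two patterns of equal parity may be replaced by two copies of their midpoint. This can raise a concave cost. Orlin instead moves two group sizes apart, but with several types that move can leave $\Pi$. Our main tool is an interchange of four groups, which we locate by a Ramsey-type selection in the spirit of [3]. The passage from few patterns to an algorithm adapts arguments of Jansen and Klein [9] and Hayes and Larman [8]. The hardness proofs borrow from Nguyen and Pak [17] the idea of storing data in the residues of a continued fraction. Koutecký and Zink [15] proved hardness with few item sizes and many kinds of bins. In our instances all bins are identical.

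## The Depth of a Concave Function

Let $c$ be concave on an interval $J$. A *gap function* of $c$ is a function $g=\lambda-c$, with $\lambda$ affine, that is nonnegative at the integers of $J$. Gap functions are convex. For each integer $t\in J$ there is one with $g(t)=0$. On the integers of $J$, such a function is nonincreasing up to $t$ and nondecreasing afterwards.

A *cascade* of length $n$ is a strictly monotone sequence of integers $t_1,\dots,t_n\in J$ such that, for some gap function $g$,

$$|t_{i+1}-t_n|\le\tfrac12|t_i-t_n|\quad\text{and}\quad g(t_{i+1})\ge2g(t_i)>0\qquad(1\le i<n).$$

Thus the distance to the last point halves while the gap doubles. The *depth* of $c$ is the supremum of the lengths of its cascades.

**LEMMA 1.** *Let $c$ be concave on $J$.*

*(i) If $J$ is divided into finitely many intervals, the depth of $c$ is at most the sum of its depths on these intervals.*

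*(ii) If $c$ is a polynomial of degree at most $k$, where $k\ge1$, its depth is at most $4+2\log_2k$.*

*(iii) Let $J\subset[0,\infty)$, $0<\alpha\le2$ and $\gamma>0$. If $c$ is continuous and $\gamma t^{\alpha-2}\le-c''(t)\le2\gamma t^{\alpha-2}$ in the interior of $J$, its depth is at most $8+\log_2(1/\alpha)$.*

PROOF. Any run of consecutive terms of a cascade is a cascade, which gives (i). For the other parts, take a cascade with $n\ge3$. Since $g$ is convex and $g(t_2)>g(t_1)>0$, it is positive and increases as one moves from $t_2$ to $t_n$.

In case (ii), Markov's inequality applied to $g-g(t_n)/2$ gives $|g'|\le k^2g(t_n)/|t_2-t_n|$ between $t_2$ and $t_n$. Hence

$$\tfrac12g(t_n)\le g(t_n)-g(t_{n-1})\le k^2\,2^{3-n}g(t_n),$$

which proves (ii).

In case (iii), put $t(x)=t_n+x(t_2-t_n)$ and $G(x)=g(t(x))$ for $0\le x\le1$. Since $t_n\ge0$, the ratio $x/t(x)$ is nondecreasing. Therefore $x^{2-\alpha}G''(x)\le2y^{2-\alpha}G''(y)$ for $0<x\le y\le1$. Integrating against the weight $x^{\alpha-1}$ gives

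$$\int_0^{3/4}xG''\,dx\le\frac{2}{(4/3)^\alpha-1}\int_{3/4}^1xG''\,dx\le\frac7\alpha\int_{3/4}^1xG''\,dx .$$

Since $x\le3(x-\frac12)$ for $x\ge\frac34$, it follows that

$$\int_0^1xG''\,dx\le\frac{27}\alpha\int_{1/2}^1(x-\tfrac12)G''\,dx .$$

Now use $G(z)=G(1)+(1-z)|G'(1)|+\int_z^1(x-z)G''\,dx$ at $z=0$ and $z=\frac12$. We obtain

$$2^{n-3}g(t_3)\le G(0)\le\frac{27}\alpha G(\tfrac12)\le\frac{27}\alpha g(t_3),$$

which proves (iii). □

Thus concave piecewise polynomials of bounded degree with boundedly many pieces have bounded depth. So do $-t\log t$ and $t^\alpha$ for fixed $0<\alpha<1$. Taking $\alpha=1/\log_2U$ shows that $\log t$ has depth at most $8+\log_2\log_2U$ on $[1,U]$, for $U\ge2$.

## The Bounded Depth Case

Given six numbers or vectors $t_1,\dots,t_6$, we write

$$t'=t_1+t_2+t_4-2t_3,\qquad t''=t_6+t_5+t_3-2t_4 .$$

Reversing the order of the six terms exchanges $t'$ and $t''$. Moreover,

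$$t'+t''+t_3+t_4=t_1+t_2+t_5+t_6.\tag{2}$$

Our interchange replaces the four terms on the right by the four on the left. Lemmas 2 and 3 control its cost, and Lemma 4 controls its feasibility. Throughout, $D$ is a positive integer.

**LEMMA 2.** *Suppose that $c$ has depth at most $D$, and let $T$ be a set of at least $53Dn$ integers of $J$. Then there are an element $t\in T$, a gap function $g$ with $g(t)=0$, and an $n$-element set $T'\subset T$ with minimum $p$ and maximum $q$, for which one of the following holds:*

*(i) $y=2q-p$ satisfies $y<t$ and $g(p)\le\frac32g(y)$;*

*(ii) $y=2p-q$ satisfies $y>t$ and $g(q)\le\frac32g(y)$.*

PROOF. Let $t^-$ and $t^+$ be the least and greatest elements of $T$, and let $g^-$ and $g^+$ be gap functions vanishing at them. The difference $g^--g^+$ is affine, with some slope $s\ge0$. For integers $t^-\le x<t^+$, the numbers

$$g^-(x+1)-g^-(x)\quad\text{and}\quad g^+(x)-g^+(x+1)$$

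are nonnegative and sum to $s$, and the first is nondecreasing in $x$. Hence there is an integer $\tau\in[t^-,t^+]$ such that $g^-$ rises by between $s/2$ and $s$ per unit on $[\tau,t^+]$, while $g^+$ falls by between $s/2$ and $s$ per unit on $[t^-,\tau]$.

The statement is invariant under reflection and integer translation. We may therefore assume that $\tau=0$ and that at least $(|T|-3)/2\ge(16D+9)n$ elements of $T$ lie strictly between $0$ and $t^+$. Form $16D+9$ consecutive blocks of $n$ such elements, from left to right. Let block $j$ have minimum $p_j$ and maximum $q_j$.

Suppose first that some block has $q-p\le p/9$. Then $y=2p-q$ is positive and at least $8(q-p)$. Consequently

$$g^-(y)\ge sy/2\ge4s(q-p),\qquad g^-(q)-g^-(y)\le2s(q-p),$$

and (ii) holds with $t=t^-$.

Otherwise $p_{j+1}>\frac{10}9p_j$ for all $j$, so $p_{j+7}>2p_j$. For $j\le16D+1$ we then have

$$2q_j-p_j<2p_{j+1}<p_{j+8}<t^+ .$$

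If (i) fails with $t=t^+$ for all these blocks, then

$$g^+(p_j)>\tfrac32g^+(2q_j-p_j)\ge\tfrac32g^+(p_{j+8})\ge0\qquad(j\le16D+1).$$

It follows that $p_{16D+1},p_{16(D-1)+1},\dots,p_1$ is a cascade of length $D+1$, a contradiction. □

Call a set of integers of $J$ *good* for $c$ if every strictly monotone sequence $t_1,\dots,t_6$ from the set, with $t',t''\in J$, satisfies

$$c(t')+c(t'')+c(t_3)+c(t_4)\le c(t_1)+c(t_2)+c(t_5)+c(t_6),\tag{3}$$

with strict inequality if $c$ is strictly concave.

**LEMMA 3.** *If $c$ has depth at most $D$, then every set of $(53D)^{2h}$ integers of $J$ contains a good set of $h$ elements.*

PROOF. Apply Lemma 2 a total of $2h$ times, each time to the set $T'$ last produced. Each element $t$ obtained in this way has all later ones in its set $T'$. At least $h$ of them arise from the same alternative, which by reflection we may take to be (i). These $h$ elements form a decreasing sequence, and we claim that they form a good set.

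Since (3) is unchanged by reversing the order, it suffices to consider six of them with $t_1>\dots>t_6$. Let $g,p,q,y$ be the data that were produced together with $t_2$. Then $g(t_2)=0$ and $p\le t_6<t_3\le q$.

We have $2t_3-t_4\le y<t_2$, so $t'>t_1>t_2$. Therefore

$$g(t')\ge g(t_1)+g(t_2),$$

strictly if $c$ is strictly concave. Each of $t'',t_3,t_4$ is at most $y$, so

$$g(t'')+g(t_3)+g(t_4)\ge3g(y)\ge2g(p)\ge g(t_5)+g(t_6).$$

Add the two inequalities. The affine part of $g$ cancels by (2), and (3) remains. □

We shall use the Erdős–Szekeres theorem in the following form: every sequence of $n^2$ numbers has a monotone subsequence of length $n$. We call the sets $\{0\},[1,2),[2,4),\dots$ *dyadic classes*.

**LEMMA 4.** *Every sequence of $4h^4$ nonnegative integers has a subsequence of length $h$ in which any six terms $t_1,\dots,t_6$, taken in order, satisfy $t'\ge0$ and $t''\ge0$.*

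PROOF. Take a monotone subsequence of length $2h^2$. By symmetry we may assume that it is nondecreasing. Then $t''=t_3+(t_5-t_4)+(t_6-t_4)\ge0$.

If $h$ terms lie in one dyadic class, keep them. In that case $t'=(t_1+t_2-t_3)+(t_4-t_3)\ge0$. Otherwise at least $2h$ classes are occupied, and we keep one term from every second occupied class. Then $t_4\ge2t_3$, and again $t'\ge0$. □

**THEOREM 1.** *There is a function $S(m,r,D)$ with the following property. If P is feasible, has a cost of the form (1), and each $c_k$ has depth at most $D$, then some optimal solution uses at most $S(m,r,D)$ distinct patterns. One may take $S(m,1,D)=(53D)^{\kappa}$, where $\kappa$ depends only on $m$.*

PROOF. Choose an integer linear form $f_0$ that takes distinct values on the finitely many patterns. Put $c_0(t)=-t^2$, which has depth at most $6$ by Lemma 1. Among the optimal solutions, choose one that minimizes $\sum_ac_0(f_0(a))x_a$. List its distinct patterns in any order. We thin out this list in stages.

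First treat $k=r,r-1,\dots,0$ in turn. A list of $n^3$ patterns has a sublist of length $n$ on which $f_k$ is constant or strictly monotone. By Lemma 3, a list of $(53D)^{6h}$ patterns therefore has a sublist of length $h$ on which $f_k$ is either constant, or strictly monotone with a set of values that is good for $c_k$. For $k=0$ we use $6$ in place of $D$, and the constant alternative does not occur.

Next apply Lemma 4 to the slacks of each of the $m$ inequalities in turn.

All the properties obtained pass to sublists. If the original list is longer than a suitable $S(m,r,D)$, then six patterns $a^1,\dots,a^6$ survive. When $r=1$, only the first stage involves $D$, which gives the stated form of $S$.

The integer vectors

$$a'=a^1+a^2+a^4-2a^3,\qquad a''=a^6+a^5+a^3-2a^4$$

have nonnegative slack in every inequality, so they are patterns. Replace one group of each of the patterns $a^1,a^2,a^5,a^6$ by groups with patterns $a',a'',a^3,a^4$. By (2), the new solution is feasible. By (3), none of the $r$ terms of the cost increases, and $\sum_ac_0(f_0(a))x_a$ strictly decreases. This contradicts the choice of the solution. □

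Theorem 1 leaves both the patterns and their multiplicities unknown. The next lemma confines the large multiplicities to vertices of the *integer hull*, which is the convex hull of the patterns. It carries the argument of [9] over to concave costs, with Theorem 1 in place of the bound of [5]. Put $S=S(\max(m,2d+1),r,D)$.

**LEMMA 5.** *There is a constant $K$, depending only on $d$, with the following property. Under the hypotheses of Theorem 1, some optimal solution consists of copies of at most $(d+1)S$ vertices of the integer hull, together with at most $KS^2$ further groups.*

PROOF. We first choose $K$ so that every probability vector $(\theta_0,\dots,\theta_d)$ admits nonnegative integers $n_0,\dots,n_d$, with sum $n$, such that

$$1\le n\le K,\qquad n_i\le(n+1)\theta_i\quad(0\le i\le d).\tag{4}$$

Jansen and Klein [9] show that $K=2^{2^{O(d)}}$ suffices. Existence alone can be seen as follows. For a given $\theta$, Dirichlet's theorem gives $n\ge1$ and integers $n_i$ with every $|n\theta_i-n_i|$ as small as we please. Then $n_i\ge0$, $\sum n_i=n$, and $n_i<(n+1)\theta_i$ whenever $n_i>0$. The same integers work in a neighborhood of $\theta$, and compactness gives $K$.

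Take an optimal solution with at most $S$ patterns, and let $a$ be one of them. It lies in a simplex $\Delta$ whose vertices $v_i$ are vertices of the integer hull. This simplex is described by at most $2d+1$ inequalities. Consider the instance with polytope $\Delta$, total $x_aa$, and exactly $x_a$ groups. Among its optimal solutions, choose one with the fewest groups that are not vertices of $\Delta$.

Apply Theorem 1 on $\Delta$ to these non-vertex groups, keeping their number and total fixed. We may thus assume that they use at most $S$ patterns. Suppose that one of these patterns, $z=\sum\theta_iv_i$, occurs more than $K$ times. By (4), the integer vector $z^*=(n+1)z-\sum n_iv_i$ lies in $\Delta$. Replace $n+1$ copies of $z$ by one copy of $z^*$ and $n_i$ copies of each $v_i$. The new groups have average $z$, so by concavity the cost does not increase. The number of non-vertex groups decreases, a contradiction.

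Hence there are at most $KS$ non-vertex groups. Making this replacement for each $a$ proves the lemma. □

**THEOREM 2.** *Suppose that P has a cost of the form (1), and that a bound $D$ on the depths of the $c_k$ is given. For fixed $d$, $m$, $r$ and $D$, problem P can be solved in $L^{O(1)}$ steps. For $r=1$ and fixed $d$ and $m$, it can be solved in $L^{(2D)^{O(1)}}$ steps.*

PROOF. We recall a device from [8] and [4]. Given a polytope described by integer inequalities, divide its integer points into cells according to the dyadic class of each slack. If $z\ne z^*$ lie in one cell, then $2z-z^*$ is feasible, so $z$ is not a vertex of the integer hull. Choosing one integer point from each nonempty cell therefore gives a list that includes every vertex of the integer hull. In particular, the list includes an integer minimizer of any concave function. In $n$ variables, Kannan's algorithm [12] finds a point in a cell, or shows that there is none, in time $n^{O(n)}$ times a polynomial in the input length.

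Applied to $\Pi$, this gives a list $V$ of $L^{O(1)}$ patterns that includes all vertices of its integer hull. For every choice of at most $(d+1)S$ members $v_i$ of $V$, and every $0\le e\le KS^2$, consider the following problem in integer variables $x_i$ and $z_j$:

$$
\begin{aligned}
\text{Minimize}\quad&\sum_iC(v_i)x_i+\sum_{j=1}^eC(z_j)\\
\text{subject to}\quad&\sum_iv_ix_i+\sum_{j=1}^ez_j=b,\qquad M_1\le e+\sum_ix_i\le M_2,\\
&x_i\ge0,\qquad z_j\in\Pi .
\end{aligned}
$$

Every feasible point gives a solution of P. If P is feasible, then by Lemma 5 one of these problems attains its optimum.

Each problem has a concave objective, $O(S^2)$ variables and linear constraints, and slacks of $O(L)$ bits. Applying the same device to all of them and keeping the best point takes $(SL)^{O(S^2)}$ steps. Both bounds now follow from Theorem 1. □

**COROLLARY 1.** *For fixed $d$ and $m$, problem P is solvable in polynomial time when $C$ is any concave quadratic polynomial with rational coefficients. For fixed $d$, bin packing is solvable in polynomial time when the cost of a bin is a concave function of its load consisting of a fixed number of rational polynomial pieces of fixed degree.*

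PROOF. Completing squares puts a concave quadratic in the form (1), with $r\le d+1$ and each $c_k$ of degree at most two. Now apply Lemma 1 and Theorem 2. □

For $d=1$ no assumption on depth is needed, because the interchange in [18, Lemma 4] gives $S=3$ for every concave cost. Orlin asked whether that case can be solved in a number of steps polynomial in $\log b$, and the proof above shows that it can. We shall see next that two types behave differently.

## The Unbounded Depth Case

Our reductions use the classical lattice picture of a continued fraction with minus signs. Given integers $k_1,\dots,k_n\ge3$, define a *chain* of vectors $v_i=(t_i,s_i)$, $0\le i\le n+1$, by

$$t_0=0,\quad t_1=1,\quad s_n=1,\quad s_{n+1}=0,\qquad v_{i-1}+v_{i+1}=k_iv_i\quad(1\le i\le n).$$

Its binary length is polynomial in that of the $k_i$.

**LEMMA 6.** *For $1\le i\le n$ we have $t_{i+1}\ge(k_i-1)t_i$ and $s_{i-1}\ge(k_i-1)s_i$. The number $Q=t_{i+1}s_i-t_is_{i+1}$ is independent of $i$, and $Q=s_0=t_{n+1}$. Any two consecutive $v_i$ form a basis of the lattice*

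$$\Lambda=\{(t,s)\in\mathbb Z^2:s\equiv s_1t \pmod Q\}.$$

*Every nonnegative point of $\Lambda$ is a nonnegative integer combination of two consecutive $v_i$.*

PROOF. The inequalities follow by induction. The recurrence preserves both the determinant of a consecutive pair and the lattice that it generates. The pair $v_0=(0,Q)$, $v_1=(1,s_1)$ generates $\Lambda$. Finally, the vectors turn in one direction from $(0,Q)$ to $(Q,0)$, so the cones spanned by consecutive pairs cover the quadrant. □

If $N$ is a power of two and $\theta$ is odd, then $k\theta$ takes every value modulo $N$ as $k$ runs through $N$ consecutive integers. We can therefore choose the $k_i$ successively so that a solution of the recurrence takes prescribed odd values modulo $N$.

**THEOREM 3.** *Bin packing with two item sizes is NP-hard when the cost of a bin is a nondecreasing concave piecewise linear function of its load, given as part of the input.*

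PROOF. Let $A_4,\dots,A_n\le R$ be positive integers. It is NP-complete to decide whether $\sum A_ix_i=R$ has a solution in nonnegative integers [16].

Let $N$ be the least power of two exceeding $2R^2$. Put $\theta_1=\theta_2=\theta_3=1$, and $\theta_i=1+2A_i$ for $i\ge4$. Take $k_1=k_n=3$ and $k_2=N+2$. For $3\le i<n$, choose $k_i\in[3,N+2]$ with $\theta_{i-1}+\theta_{i+1}\equiv k_i\theta_i\pmod N$.

The homomorphism $\theta:\Lambda\to\mathbb Z/N\mathbb Z$ with $\theta(v_1)=\theta(v_2)=1$ then satisfies $\theta(v_i)=\theta_i$ for $1\le i\le n$. Its kernel is generated by $v_1-v_2$ and $Nv_2$. Since $Nv_2=v_1+v_3-2v_2$, it is also generated by $v_1-v_2$ and $v_3-v_2$.

The polygonal line through $v_1,\dots,v_n$ has slopes at most $-1/Q$. These slopes strictly increase because each $k_i>2$, and successive slopes differ by at least $1/Q^2$. Lower the points $v_4,\dots,v_n$ by $\varepsilon=1/(RQ^2)$, and extend the first and last segments. The result is the graph of a convex function $\varphi$ whose slopes are still at most $-1/Q$.

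Put $\rho(t,s)=s-\varphi(t)$. Then $\rho(v_i)=0$ for $i=1,2,3$, and $\rho(v_i)=\varepsilon$ for $4\le i\le n$. By Lemma 6, any other point of $\Lambda$ with both coordinates positive is one of $v_1,\dots,v_n$ plus a nonzero nonnegative integer vector. At such a point $\rho\ge1/Q>R\varepsilon$.

Set

$$H=13RQ^2,\qquad M=3H,\qquad B=H(v_1+v_2+v_3)+2Rv_2 .$$

We claim that $\sum A_ix_i=R$ is solvable if and only if $B$ is a sum of $M$ positive points of $\Lambda$ whose values of $\rho$ total at most $R\varepsilon$.

Such a sum uses only $v_1,\dots,v_n$, and the multiplicities $x_4,\dots,x_n$ total at most $R$. Applying $\theta$ gives $2\sum A_ix_i\equiv2R\pmod N$. Both sides lie in $[0,N)$, so they are equal.

Conversely, let $x_4,\dots,x_n$ be a solution, so that $\sum x_i\le R$. The vector $2Rv_2-\sum x_i(v_i-v_2)$ lies in the kernel of $\theta$, and its entries have absolute value at most $3RQ$. It therefore equals $\xi(v_1-v_2)+\eta(v_3-v_2)$ for integers $\xi,\eta$, and Cramer's rule gives $|\xi|,|\eta|\le6RQ^2$. Give $v_1,v_2,v_3$ the nonnegative multiplicities

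$$H+\xi,\qquad H-\xi-\eta-\sum x_i,\qquad H+\eta ,$$

and give $v_i$ multiplicity $x_i$ for $i\ge4$. This proves the claim.

It remains to express this as bin packing. Take $w_1=Q-t_n$, $w_2=Q$ and $u=ZQ+t_n-1$, where $Z$ is a large integer. The map

$$\Phi(a)=(u+1-w\cdot a,\ a_1+1)=(a_1+1)v_n+(Z-a_1-a_2)v_{n+1}$$

is an affine bijection from $\mathbb Z^2$ to $\Lambda$, and it sends patterns to positive points. Write $B=\beta_1v_n+\beta_2v_{n+1}$, and put $b_1=\beta_1-M$ and $b_2=MZ-b_1-\beta_2$. Then $M$ vectors sum to $b$ exactly when their images sum to $B$.

We have $b_1\ge0$, since $\beta_1$ is the second coordinate of $B$. A value of $Z$ of polynomial length ensures that $b_2\ge0$ and that $v_1,\dots,v_n$ are all images of patterns.

Charge $c(x)=-\varphi(u+1-x)$ for load $x$. This function is concave, and the cost of a packing is its total $\rho$ minus $\beta_1$. By the claim, there is a packing of cost at most $R\varepsilon-\beta_1$ exactly when the equation is solvable. Adding a suitable affine function makes $c$ nondecreasing and changes the cost of every packing by the same amount. □

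In Theorem 3 the cost depends on the instance. To treat a cost that is fixed in advance, we use the following form of subset sum.

> (SS) Given odd positive integers $A_1=1,A_2,\dots,A_n$ and integers $\ell$ and $R$, do some $\ell$ of the $A_i$ sum to $R$?

This problem is NP-hard. Given an ordinary instance with $\ell$ numbers, prepend $\ell$ zeros, replace each number $x$ by $2x+1$, and replace the target $T$ by $2T+\ell$. In what follows, $N$ is the least power of two exceeding every $A_i$.

**LEMMA 7.** *Suppose that we are given an instance of SS, a chain with $t_i\equiv A_i\pmod N$ for $1\le i\le n$, and a function $f(t)=\tau\pm t$, with $\tau$ an integer, that is nonnegative on $[1,\,t_1+\dots+t_n]$. In polynomial time we can either determine that the answer to SS is no, or construct a bin packing instance with eleven item sizes and $n$ bins that has the following properties. Call $(t,s)=(a_1+1,a_2)$ the point of a bin with pattern $a$.*

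*(i) In every packing, the points lie in $\Lambda$ and sum to $v_1+\dots+v_n$, and each bin has waste $f(t)$.*

*(ii) There is a packing whose points are $v_1,\dots,v_n$ if and only if the answer to SS is yes.*

PROOF. Name the coordinates by

$$a=(t-1,\ s,\ q,\ q',\ z_0,\ z_1,\ y_0,\ y_1,\ e_0,\ e_1,\ p).$$

For a large integer $U$, consider the six equations

$$
\begin{gathered}
s+Qq=s_1t,\qquad t=Nq'+z_0+z_1,\qquad e_0+e_1=1,\\
z_0+y_0=(N-1)e_0,\qquad z_1+y_1=(N-1)e_1,\qquad a_1+\dots+a_{11}=U.
\end{gathered}
$$

For each $1\le i\le n$ they have exactly two nonnegative integer solutions with $(t,s)=v_i$. In solution $j\in\{0,1\}$ we have $(e_j,z_j,y_j)=(1,A_i,N-1-A_i)$ and $e_{1-j}=z_{1-j}=y_{1-j}=0$. The other five coordinates do not depend on $j$.

Take solution $1$ for the indices in a set $I$, and solution $0$ for the rest. The sum of these $n$ vectors is an affine function of $|I|$ and $\sum_{i\in I}A_i$, which appear as its coordinates $e_1$ and $z_1$. Let $b$ be the value of this function at $(\ell,R)$. If $b$ has a negative entry, the answer is no.

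Otherwise we combine the equations into a single constraint, a standard technique also used for bin packing in [10]. Write them as $E_1(a)=\dots=E_6(a)=0$, with $E_6(a)=U-\sum a_i$. Define $u$ and $w$ by the identity

$$u-w\cdot a=f(a_1+1)+\sum_{j=1}^6Y^jE_j(a).$$

For a large integer $Y$, the capacity and all item sizes are positive.

By the choice of $b$, each $E_j$ sums to zero over any $n$ vectors with total $b$. Hence the total waste in every packing is $W=\sum_{i=1}^n f(t_i)$, which does not depend on $Y$. Every bin therefore has waste in $[0,W]$ and satisfies $0\le a\le b$.

Choose $Y$ larger than $W+|f(a_1+1)|$ and all $|E_j(a)|$ throughout this box. For any bin in a packing, $\sum Y^jE_j(a)$ is then a multiple of $Y$ of absolute value less than $Y$. It is therefore zero, and so is each $E_j(a)$. This proves (i).

The two solutions with point $v_i$ are patterns, because $f(t_i)\ge0$. Thus (ii) follows from the definition of $b$. Both $U$ and $Y$ can be chosen of polynomial length. □

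**THEOREM 4.** *Let $c$ be concave on $[0,\infty)$, and consider bin packing with eleven item sizes in which a bin with waste $x$ costs $c(x)$.*

*(i) If $c$ has infinite depth, then for every $n$ there is a feasible instance all of whose optimal packings use $n$ distinct patterns.*

*(ii) If a cascade for $c$ of any given length can be computed in time polynomial in that length, then finding an optimal packing is NP-hard.*

PROOF. Take an instance of SS, and put $h=\lceil\log_2n\rceil+2$ and $\nu=h+\log_2N+1$. Take a cascade of length $n\nu+3$, with gap function $g$ and last term $\tau$. In reverse order its terms are $f(\delta_0),f(\delta_1),\dots$, where $f(t)=\tau\pm t$ and $0=\delta_0<\delta_1<\cdots$.

Put $G(t)=g(f(t))$. Then

$$\delta_{j+1}\ge2\delta_j,\qquad G(\delta_j)\ge2G(\delta_{j+1})>0 .$$

By convexity, $G$ is positive and decreasing on $[0,\delta_{n\nu+1}]$. The function $f$ is nonnegative there.

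We build a chain with $t_i\le\delta_{i\nu}$ and $t_i\equiv A_i\pmod N$, starting from $t_1=1$. For $i<n$, let $k_i$ be the least integer for which $t_{i+1}=k_it_i-t_{i-1}$ is at least $\delta_{i\nu+h}$ and congruent to $A_{i+1}$. Then $k_i\ge2^h\ge4$, and

$$t_{i+1}\le\delta_{i\nu+h}+Nt_i\le2N\delta_{i\nu+h}\le\delta_{(i+1)\nu}.$$

Moreover,

$$G(t_i)\ge G(\delta_{i\nu})\ge2^hG(\delta_{i\nu+h})>nG(t_{i+1}).\tag{5}$$

Set $k_n=3$. Since $t_1+\dots+t_n\le2t_n\le\delta_{n\nu+1}$, Lemma 7 applies, and every bin in a packing has $t\le\delta_{n\nu+1}$. The total waste is fixed, so the cost of a packing is a constant minus the sum of $G(t)$ over its bins.

Consider a packing whose points are not $v_1,\dots,v_n$. Let $i$ be the least index for which $v_i$ is missing, and set aside one bin with each of the points $v_1,\dots,v_{i-1}$. The remaining $n-i+1$ points sum to $v_i+\dots+v_n$. In particular $i<n$, and their second coordinates total less than $2s_i$.

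Write a remaining point as a nonnegative integer combination of the chain. The combination contains no $v_j$ with $j<i$, since $s_j\ge2s_i$, and it contains $v_i$ at most once. The point is neither $0$ nor $v_i$, so some $v_j$ with $j>i$ occurs. Its first coordinate is therefore at least $t_{i+1}$.

By (5), the values of $G$ on the remaining bins total less than $G(t_i)$. Hence this packing costs strictly more than $\sum_{j=1}^nc(f(t_j))$, which is the cost of any packing with points $v_1,\dots,v_n$.

Thus an optimal packing has points $v_1,\dots,v_n$ exactly when the answer to SS is yes. This proves (ii). For (i), take every $A_i=1$ and $\ell=R=0$. □

Together, Theorems 1 and 4 show that for a concave waste cost and any fixed $d\ge11$, a bounded number of patterns always suffices for optimality if and only if the depth is finite.

**COROLLARY 2.** *Fix $d$ and $\alpha<1$. Let a bin with waste $x$ cost $((1+x)^\alpha-1)/\alpha$, or $\log(1+x)$ if $\alpha=0$. An optimal packing can be found in $L^{O(1)}$ steps if $\alpha>0$, and in $L^{(\log L)^{O(1)}}$ steps if $\alpha=0$. Finding one is NP-hard if $\alpha<0$ and $d\ge11$.*

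PROOF. By Lemma 1, the depth on $[0,u]$ is bounded for $\alpha>0$ and is $O(\log L)$ for $\alpha=0$. Theorem 2 gives the two upper bounds. For $\alpha<0$, the function $(1+x)^\alpha/|\alpha|$ is a gap function. Choose an integer $q\ge2$ with $q^{|\alpha|}\ge2$. Then $q^{n-1}-1,\dots,q-1,0$ is a cascade of length $n$, and Theorem 4 applies. □

## The Indefinite Case

The same construction shows that Corollary 1 does not extend to all quadratic costs unless the complexity classes P and NP coincide. The cost below counts the pairs, formed by an item of the first type and an item of the second, that share a bin.

**THEOREM 5.** *Bin packing with eleven item sizes and cost $C(a)=a_1a_2$ is NP-hard.*

PROOF. Given an instance of SS, put $K=\max(N,8n)$. Choose all $k_i\in[K,2K]$ so that $t_i\equiv A_i\pmod N$, and apply Lemma 7 with $f(t)=t$. The total of $a_2$ is fixed, so we may charge $(a_1+1)a_2=ts$ in place of $a_1a_2$.

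Lemma 6 gives $(k_i-2)t_is_i\le Q\le k_it_is_i$. Therefore

$$\frac Q{2K}\le t_is_i\le\frac{2Q}K\qquad(1\le i\le n).\tag{6}$$

If the answer to SS is yes, there is consequently a packing of cost at most $2nQ/K$, which is less than $Q$.

Conversely, take a packing of cost at most $2nQ/K$. A point with positive coefficients on both $v_i$ and $v_{i+1}$ costs at least $t_{i+1}s_i\ge Q$. Hence every point has the form $\mu v_i$ for a positive integer $\mu$. Its first coordinate lies between $1$ and $t_1+\dots+t_n<Q$, so $1\le i\le n$. By (6), the squares of the multipliers $\mu$ total at most $4n$.

Let $\mu_i$ be the sum of the multipliers of $v_i$. Then $0\le\mu_i\le4n$ and $\sum_i(\mu_i-1)t_i=0$. If $i$ were the largest index with $\mu_i\ne1$, we would have

$$t_i\le(4n-1)(t_1+\dots+t_{i-1})\le(8n-2)t_{i-1}.$$

This is impossible, since $t_i>0$ and $t_i\ge(K-1)t_{i-1}$. Thus every $\mu_i=1$, the points are $v_1,\dots,v_n$, and the answer to SS is yes. □
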